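\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle {#1},\,{#2}\rangle}
\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\bc{{\bf c}}
\def\bh{{\bf h}}
\def\bp{{\bf p}}
\def\bq{{\bf q}}
\def\br{{\bf r}}
\def\bs{{\bf s}}
\def\bu{{\bf u}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bal{\boldsymbol{\alpha}}
\def\bsi{\boldsymbol{\sigma}}
\def\bxi{\boldsymbol{\xi}}
\def\RR{\mathbb{R}}

\title{The Query Cost of Beating the Symmetry Gap\\ in Unconstrained Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The symmetry gap method shows that certain approximation factors for submodular maximization cannot be exceeded without exponentially many value queries. It does not tell us the true exponent. We determine this exponent, asymptotically near the threshold, for the basic example of the method: unconstrained maximization of a nonnegative submodular function on $n$ elements, where the symmetry gap is $\frac12$.

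Up to factors polynomial in $n$, the number of value queries needed for a randomized $(\frac12+\epsilon)$-approximation is $e^{(2+o(1))\epsilon^2 n}$ as $\epsilon \to 0$. Thus with $Q$ queries and unrestricted computation, where $Q$ is superpolynomial and subexponential, the best possible factor is
$$ \frac12 + (1+o(1)) \sqrt{\frac{\ln Q}{2n}}. $$
The main part of the result is the upper bound. It rests on a stability analysis of the instances for which $\frac12$ is nearly tight. We also give a simple algorithm whose running time, and not only its query count, is $\mathrm{poly}(n)\, e^{(8+o(1))\epsilon^2 n}$. In particular, a factor of $\frac12 + \Omega(\sqrt{\log n/n})$ can be achieved in polynomial time, and this is the optimal order. Finally, for every $\beta \in (\frac12,1]$, we show that a $\beta$-approximation needs $2^{(1-H(\beta))n}/\mathrm{poly}(n)$ queries, where $H$ is the binary entropy.
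\end{abstract}

\section{Introduction}

Let $X$ be a ground set of $n \geq 2$ elements. A function $f:2^X \to \RR_+$ is submodular if the marginal value $f(S+i)-f(S)$ of an element $i \notin S$ can only decrease as $S$ grows. We study the problem $OPT = \max \{f(S) : S \subseteq X\}$, where $f$ is given by a value oracle. A randomized algorithm is a $\beta$-approximation if the expected value of its output is at least $\beta \cdot OPT$ for every nonnegative submodular $f$.

The best constant factor achievable with polynomially many queries is $\frac12$. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS15} attains it, and Feige, Mirrokni and Vondr\'ak \cite{FMV11} proved that a factor of $\frac12+\epsilon$ takes $e^{\Omega(\epsilon^2 n)}$ queries.

\medskip
\noindent{\bf Symmetry gap.}
Vondr\'ak \cite{Vondrak13} explained this threshold, together with several others, by one principle. If symmetric fractional solutions of a fixed symmetric instance achieve only a $\gamma$-fraction of its optimum, then a factor of $\gamma+\epsilon$ on related larger instances takes $e^{c(\epsilon) n}$ queries. The threshold $\frac12$ arises from the cut function of a single edge. The proof hides the optimum by flattening the objective function in a neighborhood of the symmetric solutions. The exponent $c(\epsilon)$ depends on how wide this neighborhood can be made.

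This leaves a converse question. An algorithm with $e^{cn}$ queries can step out of the flattened region by luck. Is that enough to beat the symmetry gap on {\em every} instance, and by how much? The answer is not obvious, for two reasons. First, a random set whose correlation with the optimum is $\theta$ may gain only about $\theta^2$ in value, even for a cut function, while the lower bound leaves room for a gain of order $\theta$. Second, a lucky query cannot in general be recognized. Other instances, with several hidden layers or with misleading local structure, could therefore be harder than the flattened cut function. We prove that near the threshold they are not, even in the leading constant of the exponent.

\medskip
\noindent{\bf Related work.}
Trade-offs between queries and approximation go back to Nemhauser and Wolsey \cite{NW78}, who treated monotone functions under a cardinality constraint. For that problem, Li, Liu and Vondr\'ak \cite{LLV20} showed that hardness persists at $1-1/e+\Omega(n^{-1/4})$. They also found a condition under which $\frac12$ can be exceeded in the unconstrained problem; it applies to instances where a random set is noticeably worse than $\frac12 OPT$. The lower bound of \cite{FMV11} has recently been extended to quantum queries \cite{JSYZZ26}. We know of no earlier upper bound of the form $\mathrm{poly}(n)\,e^{O(\epsilon^2 n)}$ for a $(\frac12+\epsilon)$-approximation on all instances.

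\subsection{Our results}

Let $Q_n(\beta)$ be the least $q$ such that some randomized $\beta$-approximation makes at most $q$ value queries on every instance with $n$ elements. As in \cite{Vondrak13}, computation between queries is not restricted.

\begin{theorem}
\label{thm:main}
For every $\delta>0$ there are $\epsilon_0, K > 0$ such that for all $n \geq 2$ and $0 < \epsilon \leq \epsilon_0$,
$$ \frac{e^{2\epsilon^2 n}}{6n^3} - 1 \ \leq\ Q_n\left(\tfrac12+\epsilon\right) \ \leq\ n^K e^{(2+\delta)\epsilon^2 n}. $$
\end{theorem}

\begin{corollary}
\label{cor:main}
If $n^{\omega(1)} \leq Q \leq e^{o(n)}$, then the best approximation factor achievable with $Q$ value queries is $\frac12 + (1+o(1))\sqrt{\ln Q/(2n)}$.
\end{corollary}

The lower bound in Theorem~\ref{thm:main} is a special case of a bound for all factors. Let
$$ d(\beta) = \ln 2 + \beta \ln \beta + (1-\beta)\ln(1-\beta), $$
so that $e^{d(\beta)} = 2^{1-H(\beta)}$ and $d(\frac12+\epsilon) \geq 2\epsilon^2$.

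\begin{theorem}
\label{thm:lower}
For all $n \geq 2$ and $\beta \in (\frac12,1]$, we have $Q_n(\beta) + 1 \geq e^{d(\beta) n}/(6n^3)$.
\end{theorem}

So a $\beta$-approximation is at least as expensive, up to polynomial factors, as guessing a $\beta$-fraction of $n$ random bits. As $\beta \to \frac12$, the function of \cite{FMV11} combined with a sharp tail bound already yields the constant $2$. Our variant of it gives a better bound for larger $\beta$.

The upper bound in Theorem~\ref{thm:main} concerns queries only. At the price of a factor $4$ in the exponent, we can also bound the running time (the number of oracle calls and arithmetic operations).

\begin{theorem}
\label{thm:time}
For every $\delta>0$ there are $\epsilon_0, K>0$ such that for $0<\epsilon \leq \epsilon_0$, a randomized $(\frac12+\epsilon)$-approximation can be computed in time $n^K e^{(8+\delta)\epsilon^2 n}$.
\end{theorem}

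Together with Theorem~\ref{thm:lower}, this shows that the best advantage over $\frac12$ available in polynomial time is of order $\sqrt{\log n/n}$.

\medskip
\noindent{\bf Hints and blind instances.}
Our main technical result is a statement about random instances. Let $(f,C)$ be a random pair with finitely many outcomes, where $f:2^X \to [0,1]$ is submodular and $C \subseteq X$. We think of $C$ as the hidden optimum. Let $\bsi = 2\cdot\one_C - \one$ be its sign vector, and let $g = \E[f]$ be the mean function.

\begin{definition}
\label{def:blind}
Let $0 < \theta \leq \frac{1}{64}$ and $|m-\frac12| \leq \theta^{1/3}$. A {\em hint} of strength $\theta$ at level $m$ is a random set $T$ which, given $(f,C)$, contains each element $i$ independently with probability $m + \frac12\theta\sigma_i$. The pair $(f,C)$ is {\em $\theta$-blind} if for every such level $m$ and every map $S:2^X \to 2^X$,
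$$ \E\,\big|f(S(T)) - g(S(T))\big| \leq \theta^2/|X|. $$
\end{definition}

In a blind pair, no query reveals anything useful, even when it is chosen with the help of a hint. The hard instances produced by symmetry have this property for small $\theta$. However, the definition assumes no symmetry, and the distribution of $C$ is arbitrary.

\begin{theorem}
\label{thm:blind}
For every $\delta>0$ there is $\theta_0>0$ such that for every $\theta \leq \theta_0$ and every $\theta$-blind pair $(f,C)$, on any ground set,
$$ \max_{S \subseteq X} g(S) \ \geq\ \frac{1+\theta}{2}\,\E[f(C)] - \delta\theta. $$
\end{theorem}

\noindent{\bf Organization.}
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:algorithms} proves Theorem~\ref{thm:time} and derives Theorem~\ref{thm:main} from Theorem~\ref{thm:blind}. The proof of Theorem~\ref{thm:blind} occupies Section~\ref{sec:blind}. Section~\ref{sec:remarks} lists what remains open.

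\section{From a flattened cut to a lower bound}
\label{sec:lower}

We follow the scheme of \cite{FMV11,Vondrak13}: we define a continuous function which is symmetric near the diagonal, and we discretize it along a hidden partition.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\theta \in (0,1)$. Define $\Gamma:[0,1] \to \RR_+$ by
$$ \Gamma(m) = \theta + \tfrac{2}{1-\theta}\left(m - \tfrac\theta2\right)\left(1-\tfrac\theta2 - m\right) \quad \mbox{for } \tfrac\theta2 \leq m \leq 1-\tfrac\theta2, $$
and $\Gamma(m) = 2\min\{m,1-m\}$ otherwise. This function is concave and continuously differentiable, and its maximum is $\Gamma(\frac12) = \frac{1+\theta}{2}$. On $[0,1]^2$, let
$$ \Phi(a,b) = \begin{cases} a - b + \frac{2}{1-\theta}\, b(1-a) & \mbox{if } a-b \geq \theta, \\[2pt] \Gamma(\frac{a+b}{2}) & \mbox{if } a - b \leq \theta. \end{cases} $$
At a boundary point $(m+\frac\theta2, m-\frac\theta2)$ the two expressions agree, and both have both partial derivatives equal to $\frac{1-2m}{1-\theta}$. Hence the partial derivatives of $\Phi$ are continuous. They are nonincreasing in each variable on either piece, and therefore on the whole square. We have $\Phi \geq 0$ and $\Phi(1,0)=1$. We also have $\Phi \leq 1$, because $b(1-a) \leq \frac14(1-a+b)^2$.

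Suppose first that $n$ is even. Let $C$ be a uniformly random set of size $n/2$, and let
$$ f_C(S) = \Phi\left(\tfrac2n |S \cap C|,\ \tfrac2n |S \setminus C|\right). $$
Marginal values of $f_C$ are integrals of partial derivatives of $\Phi$, so $f_C$ is submodular. Its maximum is $1$. We have $f_C(S) = \Gamma(|S|/n)$ unless $\one_S$ and $\one_C$ agree in more than $\frac{1+\theta}{2} n$ coordinates. For a fixed $S$, the latter event has probability at most $(n+1)e^{-n\, d((1+\theta)/2)}$. This is the Chernoff bound, with a factor $n+1$ for conditioning on $|C|=n/2$.

Run a deterministic algorithm with $q$ queries on the function $\Gamma(|S|/n)$. Its queries and its output are $q+1$ fixed sets. Unless one of them agrees with $C$ as above, the algorithm behaves identically on $f_C$ and obtains value at most $\frac{1+\theta}{2}$. Averaging over internal randomness, every algorithm with $q$ queries has expected value at most
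$$ \tfrac{1+\theta}{2} + (q+1)(n+1)\,e^{-n\, d((1+\theta)/2)} $$
on some $f_C$. Choose $\frac{1+\theta}{2} = \beta - \frac1n$. Changing the argument of $d$ by at most $\frac1n$ changes its value by at most $\ln 2 - d(\frac1n) \leq \frac{1+\ln n}{n}$. So a $\beta$-approximation satisfies
$$ q + 1 \ \geq\ \frac{e^{n\, d(\beta)}}{e\, n^2 (n+1)}. $$
If $\beta - \frac1n \leq \frac12$, the right-hand side is below $1$ and the inequality holds trivially. For odd $n$ we add one dummy element to an instance on $n-1$ elements, which loses a factor $e^{d(\beta)} \leq 2$. In both cases $q+1 \geq e^{n\,d(\beta)}/(6n^3)$.
\end{proof}

\section{From hints to algorithms}
\label{sec:algorithms}

An algorithm has no hints, but it can guess them. Let $R(m)$ denote a random set containing each element independently with probability $m$.

\begin{lemma}
\label{lemma:guess}
For every $s \in (0,1]$, the following holds for all sufficiently small $\theta$. Fix $C$ and a level $m$ as in Definition~\ref{def:blind}. Consider an event which depends on a set $T$ and possibly on independent auxiliary randomness. If it has probability $\pi$ when $T$ is a hint, then it has probability at least
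$$ \pi^{1+1/s}\, e^{-(1+2s)\theta^2 n/2} $$
when $T = R(m)$.
\end{lemma}

\begin{proof}
Under $T=R(m)$, the likelihood ratio of the hint distribution is $L = \prod_i (1+Z_i)$. The $Z_i$ are independent, with $\E[Z_i]=0$, $|Z_i| \leq 2\theta$ and $\E[Z_i^2] = \frac{\theta^2}{4m(1-m)} = (1+o(1))\theta^2$. By Taylor's theorem,
$$ \E[(1+Z_i)^{1+s}] = 1 + \tfrac12 s(1+s)(1+o(1))\theta^2 \leq e^{s(1+2s)\theta^2/2} $$
for small $\theta$. If $\pi'$ is the probability of the event under $R(m)$, then H\"older's inequality gives $\pi^{1+s} \leq \E[L^{1+s}]\,(\pi')^s$. This is the claim.
\end{proof}

In both proofs below we take $\theta \geq n^{-1/2}$, so an additive loss of $O(1/n)$ is $O(\theta^2)$. This forces $\theta$ to be large only when $n$ is bounded in terms of $\delta$. In that case exhaustive search fits within the factor $n^K$.

\subsection{Double greedy with a hint}

We first bias the algorithm of \cite{BFNS15} towards a hint at level $\frac12$. Hints of this kind have been used for Max Cut under the name of noisy predictions \cite{CDGLP24}.

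\medskip
\noindent{\bf Double greedy with a hint $T$}
\begin{enumerate}
\item Start with $A := \emptyset$ and $B := X$, and go through the elements $i$ in a fixed order.
\item Let $a = f(A+i)-f(A)$ and $b = f(B-i)-f(B)$. Set $p = 1$ if $b \leq 0$, set $p=0$ if $a \leq 0 < b$, and set $p = a/(a+b)$ otherwise.
\item Let $\mu = \min\{p,1-p\}$. Add $i$ to $A$ with probability $p+\mu$ if $i \in T$, and with probability $p-\mu$ if $i \notin T$. If $i$ is not added to $A$, remove it from $B$.
\item After the last element, return $A = B$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $C$ be an optimal set, and suppose first that $T$ is a hint. Call the increase of $f(A)+f(B)$ in a step its gain, and the decrease of $f((C \cup A)\cap B)$ its loss. By submodularity, $a+b \geq 0$. The loss is at most $a$ when $i \in C$ is removed, at most $b$ when $i \notin C$ is added, and zero otherwise. We claim that, conditionally on the earlier steps,
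\begin{equation}
\label{eq:loss-gain}
\E[\mbox{loss}] \leq \left(\tfrac12 - \tfrac\theta2 + 3\theta^2\right) \E[\mbox{gain}].
\end{equation}
If $p \in \{0,1\}$, the gain is nonnegative and the loss is nonpositive. Otherwise scale so that $a = p = \frac12+z$ and $b = 1-p$. By symmetry we may assume $i \in C$. Whether $i \in T$ is independent of the earlier steps, so $i$ is added with probability $p+\theta\mu$. Hence
$$ \E[\mbox{gain}] = \tfrac12 + 2z^2 + 2\theta z\mu \geq \tfrac38, \qquad \E[\mbox{loss}] \leq \tfrac14 - z^2 - \theta p \mu. $$
Using $\mu = \frac12 - |z|$, we get
$$ \tfrac12 \E[\mbox{gain}] - \E[\mbox{loss}] \geq 2z^2 + \tfrac\theta4 - \tfrac32\theta|z|, \qquad \tfrac\theta2 \E[\mbox{gain}] \leq \tfrac\theta4 + z^2 + \tfrac12\theta|z|. $$
The difference of the two bounds is $z^2 - 2\theta|z| \geq -\theta^2$, which proves (\ref{eq:loss-gain}).

The losses add up to $OPT - f(A)$, and the gains to at most $2f(A)$. So the output satisfies
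$$ \E[f(A)] \geq \frac{OPT}{2-\theta+6\theta^2} = \left(\tfrac12+\tfrac\theta4 - O(\theta^2)\right) OPT. $$
With probability at least $\frac1n$, its value is at least its mean minus $OPT/n$.

Now run the algorithm on independent uniformly random sets $T$ and keep the best output. By Lemma~\ref{lemma:guess}, after $n^{2+1/s} e^{(1+2s)\theta^2 n/2}$ runs we have found such a value with probability at least $1-e^{-n}$. Taking $\theta = \max\{(4+s)\epsilon, n^{-1/2}\}$ with $s$ small proves the theorem.
\end{proof}

\subsection{The optimal number of queries}

Double greedy turns a hint of strength $\theta$ into an advantage of about $\theta/4$. Theorem~\ref{thm:blind} gives $\theta/2$, but only for blind pairs. We reach a blind pair by making queries for as long as they are informative. The entropy of the optimum bounds the number of rounds, as in the analysis of Bayesian bandit algorithms \cite{RV16}.

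\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:blind}]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, fix a small $s>0$ and let
$$ \theta = \max\left\{\frac{2\epsilon}{1-4s},\ n^{-1/2}\right\}, \qquad \zeta = \frac{\theta^2}{n} \geq n^{-2}. $$

\noindent{\em Normalization.}
The number $U = f(\emptyset) + \sum_i f(\{i\})$ satisfies $OPT \leq U \leq (n+1)OPT$. By trying $O(n \log n)$ scalings of $f$ and keeping the best output, we may assume that $1 - \frac1n \leq OPT \leq 1$. The algorithm will use a query $S$ only to flip a coin with bias $\min\{1,f(S)\}$.

There are finitely many deterministic decision trees of a given depth that use such coins. By the minimax theorem, it suffices to give an algorithm for each finitely supported prior distribution of $f$, with the same query bound and the same guarantee on the expected value for all priors. Fix a prior, and let $C$ be a maximizer of $f$.

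\medskip
\noindent{\em The algorithm.}
At the start of a round, condition on everything observed so far. Under this conditional distribution, let $f_C = \E[f \mid C]$ and $g = \E[f]$. Each $f_C$ is submodular with values in $[0,1]$, and $f_C(C) \geq 1-\frac1n$.

If the pair $(f_C,C)$ is $\theta$-blind, stop and return a maximizer of $g$. By Theorem~\ref{thm:blind}, for small $\theta$ the conditional expected value of the output is at least $\frac{1+\theta}{2}(1-\frac1n) - s\theta$.

Otherwise, take a level $m$ and a map $S$ that violate Definition~\ref{def:blind}. Draw independent copies $T_1,\ldots,T_N$ of $R(m)$, where
$$ N = \left\lceil (4/\zeta)^{1+1/s}\, e^{(1+2s)\theta^2 n/2} \right\rceil. $$
Observe a coin $Y_j$ with bias $f(S(T_j))$ for each $j$, and begin the next round.

\medskip
\noindent{\em The number of rounds.}
Call $T$ revealing for $C$ if $|f_C(S(T)) - g(S(T))| \geq \zeta/2$. Since blindness fails, a hint is revealing with probability at least $\zeta/2$. So with probability at least $\zeta/4$, the set $C$ is such that a hint is revealing with conditional probability at least $\zeta/4$. For each such $C$, Lemma~\ref{lemma:guess} shows that some $T_j$ is revealing with probability at least $\frac12$.

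If $T_j$ is revealing for $C$, then the bias of $Y_j$ given $C$ differs from its unconditional bias by at least $\zeta/2$. By Pinsker's inequality, the law of $(Y_1,\ldots,Y_N)$ given $C$ then has relative entropy at least $\zeta^2/2$ with respect to its unconditional law. Therefore the mutual information between $C$ and the observations of this round is at least $\zeta^3/16$.

The entropy of $C$ is at most $n$. By the chain rule, the expected number of rounds in which queries are made is at most $16n/\zeta^3$. We abort after $\lceil 16n^2/\zeta^3 \rceil$ such rounds, which happens with probability at most $\frac1n$.

The expected value of the output is thus at least $\frac12 + \frac\theta2 - s\theta - \frac2n \geq \frac12 + (\frac12-2s)\theta \geq \frac12+\epsilon$, for small $\theta$. The number of queries is $n^{O(1/s)} e^{(1+2s)\theta^2 n/2}$. For $s$ small enough in terms of $\delta$, this is at most $n^K e^{(2+\delta)\epsilon^2 n}$.
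\end{proof}

Corollary~\ref{cor:main} follows by solving the two bounds of Theorem~\ref{thm:main} for $\epsilon$.

\section{From blindness to approximation: proof of Theorem~\ref{thm:blind}}
\label{sec:blind}

\paragraph{The roadmap}
If $T$ is a hint at level $\frac12$, then both $T \cup C$ and $T \cap C$ have expected value at least $\frac{1+\theta}{2} f(C)$. We would like to conclude the same for $T$, as one does for a local optimum. The error in this argument is the correlation of the gradient at $T$ with the sign vector $\bsi$. It vanishes in the hard instance of Section~\ref{sec:lower}. In general we have to show that it is $o(\theta)$, unless $g$ has a good solution for some other reason.

We proceed in four steps. First, a continuous double greedy process removes the elements whose membership in $C$ is predictable. Second, we show that if no good solution exists, then the remaining instance is rigid: in the directions we need, it is within $O(\theta)$ of a bilinear function. Third, rigidity implies that a hint predicts $\bsi$ with average advantage only $o(\sqrt\theta)$. Finally, we show that the gradient at a hint has size of order $\sqrt\theta$, apart from a contribution that becomes negligible when we average over the level of the hint.

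\paragraph{Notation}
Let $F$ and $G = \E[F]$ be the multilinear extensions of $f$ and $g$. That is, $F(\bp)$ is the expected value of $f$ on a set containing each $i$ independently with probability $p_i$. Note that $\max G = \max g$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\circ$ for the coordinatewise product, $\bar{C} = X \setminus C$ and $\bc = \frac12\one$. The symbol $[\bp,\bq]$ denotes the random vector equal to $\bp$ on $C$ and to $\bq$ on $\bar{C}$. A scalar in this notation stands for a constant vector. Let
$$ V = \E[f(C)], \quad V_0 = g(\emptyset), \quad V_1 = g(X), \quad \bxi = \E[\bsi], \quad \Pi_\theta = \frac{1+\theta}{2} V + \frac{1-\theta}{4}(V_0+V_1). $$
Since $V,V_0,V_1 \in [0,1]$, we have $|\Pi_\theta - \Pi_{\theta'}| \leq \frac12|\theta-\theta'|$.

Asymptotic notation refers to $\theta \to 0$, uniformly over all ground sets, blind pairs and levels. A statement holds {\em in the interior} if it holds whenever the scalars and coordinates involved lie in a fixed compact subinterval of $(0,1)$. The implied constants may depend on that interval.

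By submodularity, each partial derivative of $F$ is nonincreasing in every coordinate. So $F$ is concave along nonnegative directions, and
\begin{equation}
\label{eq:concave}
\ip{\nabla F(\bq)}{\bq-\bp} \leq F(\bq)-F(\bp) \leq \ip{\nabla F(\bp)}{\bq-\bp} \qquad \mbox{for } \bp \leq \bq.
\end{equation}
The same holds for $G$. In the interior, $\|\nabla G(\bp)\| = O(1)$. To see this, lower the coordinates with positive derivative by a constant, or raise those with negative derivative, and use (\ref{eq:concave}) with $0 \leq G \leq 1$.

Blindness enters the proof only in the following form.

\begin{lemma}
\label{lemma:replace}
If a point $\bp \in [0,1]^X$ is a function of a hint (possibly a constant function), then
$$ \E\,|F(\bp)-G(\bp)| \leq \theta^2 \quad \mbox{and} \quad \E\,\|\nabla F(\bp) - \nabla G(\bp)\| \leq 2\theta^2. $$
\end{lemma}

\begin{proof}
Round $\bp$ to a set $R$ using independent uniform thresholds. Then $F(\bp)$ is the average of $f(R)$ over the thresholds, and $\partial_i F(\bp)$ is the average of $f(R+i)-f(R-i)$. For fixed thresholds, the sets $R$, $R+i$ and $R-i$ are functions of the hint, so Definition~\ref{def:blind} applies to each of them.
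\end{proof}

\subsection{Removing predictable elements}

The next lemma is the potential argument of \cite{BFNS15} in continuous time. The difference is that we choose the speeds from the distribution of $C$, and not from the marginal values.

\begin{lemma}
\label{lemma:greedy}
Let $B \subseteq X$ and $A \in (0,\frac12]$. Let $\bx$ be either $\E[\one_C]$ or $\E[\one_C \mid T]$ for a hint $T$, and put $u_i = \frac{A+x_i}{2A+1}$. For $t \in [0,1]$, let
$$ \bp_t = t\,\bu \circ \one_B, \qquad \bq_t = \one - t\,(\one-\bu)\circ\one_B, \qquad P(t) = \E\big[F[\bq_t,\bp_t] + A\,G(\bp_t) + A\,G(\bq_t)\big]. $$
Then $P(0) = V + A(V_0+V_1)$ and
$$ P'(t) \geq \E \sum_{i \in B} \frac{A^2 - x_i(1-x_i)}{2A+1}\,\big(\partial_i G(\bp_t) - \partial_i G(\bq_t)\big) - O(\theta^2). $$
\end{lemma}

\begin{proof}
Since $\bp_t \leq [\bq_t,\bp_t] \leq \bq_t$, the derivative of $F[\bq_t,\bp_t]$ is at least
$$ -\sum_{i \in B \cap C} (1-u_i)\,\partial_i F(\bp_t) + \sum_{i \in B \setminus C} u_i\, \partial_i F(\bq_t). $$
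Take expectations, replace $F$ by $G$ using Lemma~\ref{lemma:replace}, and then replace $\one_C$ by its (conditional) expectation $\bx$. In the resulting bound on $P'(t)$, the coefficient of $\partial_i G(\bp_t)$ is $Au_i - x_i(1-u_i)$. The coefficient of $-\partial_i G(\bq_t)$ is $A(1-u_i) - (1-x_i)u_i$. Both equal $\frac{A^2 - x_i(1-x_i)}{2A+1}$.
\end{proof}

Apply the lemma with $\bx = \E[\one_C]$, $A = \frac{1-\theta}{2(1+\theta)}$ and $B = \{i : x_i(1-x_i) \leq A^2\}$. All terms of the sum are nonnegative, so $P(1) \geq V - O(\theta^2)$.

Consider the pair $(f', C \setminus B)$ on the ground set $X \setminus B$, where $f'(S) = F(\bu\circ\one_B + \one_S)$. It is again $\theta$-blind, by the rounding argument of Lemma~\ref{lemma:replace}. The maximum of its mean function is at most $\max g$. Its value of $\Pi_\theta$ is
$$ \tfrac{1+\theta}{2} P(1) \geq \tfrac{1+\theta}{2} V - O(\theta^2). $$
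Its elements satisfy $\xi_i^2 < 1-4A^2 \leq 4\theta$. (If no elements remain, its mean function is the constant $\Pi_\theta$, and we are done.) It is therefore enough to prove the following.

\begin{lemma}
\label{lemma:core}
For every $\delta \in (0,1)$ and all sufficiently small $\theta$, a $\theta$-blind pair with $|\xi_i| \leq 2\sqrt\theta$ for all $i$ satisfies $\max G \geq \Pi_\theta - \delta\theta$.
\end{lemma}

There is nothing to prove if $\max G > \Pi_0 + \theta$. So for the rest of this section we assume
\begin{equation}
\label{eq:standing}
|\xi_i| \leq 2\sqrt\theta \ \mbox{ for all } i, \qquad \max G \leq \Pi_0 + \theta.
\end{equation}

\subsection{Rigidity of nearly tight instances}

We begin on the diagonal. Define
$$ \gamma(t) = G(t\one), \quad \bal(t) = \nabla G(t\one), \quad k(t) = \E\ip{\nabla F(t\one)}{\bsi}, \quad \bw = 2\left(\bal(\tfrac14) - \bal(\tfrac34)\right), \quad W = \|\bw\|. $$
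Then $\bw \geq 0$ and $W = O(1)$. We use $w_i$ as the weight of element $i$. By Lemma~\ref{lemma:replace},
\begin{equation}
\label{eq:k}
k(t) = \ip{\bal(t)}{\bxi} + O(\theta^2).
\end{equation}
For $b \leq a$, the following quantities measure the interaction of elements on the same side of $C$:
$$ D(a,b) = \E\ip{\nabla F(b\one) - \nabla F[a,b]}{\one_C}, \qquad \bar{D}(a,b) = \E\ip{\nabla F[a,b] - \nabla F(a\one)}{\one_{\bar{C}}}. $$
All terms in these inner products are nonnegative. If $\bq$ is any random vector with $b\one \leq \bq \leq a\one$, then (\ref{eq:concave}) gives
\begin{align}
\E\,\big| F[\bq,b] - F(b\one) - \ip{\nabla F(b\one)}{(\bq-b\one)\circ\one_C} \big| &\leq D(a,b), \label{eq:affine1} \\
\E\,\big| F[a,\bq] - F(a\one) - \ip{\nabla F(a\one)}{(\bq-a\one)\circ\one_{\bar{C}}} \big| &\leq \bar{D}(a,b). \label{eq:affine2}
\end{align}
The next lemma is stated with a precision parameter $\eta$, because we will apply it twice.

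\begin{lemma}
\label{lemma:bootstrap}
Let $\eta \geq \theta$. Suppose that $k(t) = (\frac12-t)k_0 + O(\eta)$ in the interior, for some number $k_0$. Then $k_0 = O(\eta)$ and $\gamma(\frac12) = \Pi_0 + O(\eta)$. Moreover, in the interior, $D$ and $\bar{D}$ are $O(\eta)$, and
\begin{equation}
\label{eq:linear}
\left\|\bal(t) - \bal(\tfrac12) + (t-\tfrac12)\bw\right\| = O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Integrating from the point $t\one$ along $\one_C$ and along $-\one_{\bar{C}}$, we get
\begin{align*}
\E\,F[1,t] &= \gamma(t) + \tfrac{1-t}{2}\big(\gamma'(t)+k(t)\big) - \int_t^1 D(a,t)\,da, \\
\E\,F[t,0] &= \gamma(t) - \tfrac{t}{2}\big(\gamma'(t)-k(t)\big) - \int_0^t \bar{D}(t,b)\,db.
\end{align*}
By concavity, the left-hand sides are at least $(1-t)V + tV_1$ and $tV + (1-t)V_0$, respectively. Put
$$ \phi(t) = \gamma(t) - (1-t)^2 V_0 - 2t(1-t)V - t^2 V_1. $$
Then $\phi(\frac12) = \gamma(\frac12) - \Pi_0 \leq \theta$, and the two inequalities become
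\begin{align}
s^+(t) &:= \phi(t) + \tfrac{1-t}{2}\big(\phi'(t)+k(t)\big) \geq \int_t^1 D(a,t)\,da \geq 0, \label{eq:splus} \\
s^-(t) &:= \phi(t) - \tfrac{t}{2}\big(\phi'(t)-k(t)\big) \geq \int_0^t \bar{D}(t,b)\,db \geq 0. \label{eq:sminus}
\end{align}
They imply
\begin{equation}
\label{eq:ode}
\phi + t(1-t)k = t s^+ + (1-t)s^- \geq 0, \qquad
\left(\frac{\phi}{(1-t)^2}\right)' \geq -\frac{k}{(1-t)^2}, \qquad
\left(\frac{\phi}{t^2}\right)' \leq \frac{k}{t^2}.
\end{equation}
Use the first of these at $t = \frac14$ and $t=\frac34$, and integrate the other two towards $\frac12$. This gives
$$ 4\theta \geq 4\phi(\tfrac12) \geq -\frac{k(\frac14)}{3} - \int_{1/4}^{1/2} \frac{k(t)}{(1-t)^2}\,dt, \qquad
4\theta \geq 4\phi(\tfrac12) \geq -\frac{k(\frac34)}{3} - \int_{1/2}^{3/4} \frac{k(t)}{t^2}\,dt. $$
The right-hand sides are $-c k_0 + O(\eta)$ and $c k_0 + O(\eta)$, for an absolute constant $c>0$. Hence $k_0 = O(\eta)$, and $k = O(\eta)$ in the interior.

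Now the first inequality in (\ref{eq:ode}) gives $\phi \geq -O(\eta)$. The second gives $\phi(t) \leq O(\eta)$ for $t \leq \frac12$, and the third gives the same for $t \geq \frac12$. So $\phi = O(\eta)$, and the identity in (\ref{eq:ode}) shows that $s^+$ and $s^-$ are $O(\eta)$. Since $D(a,b)$ increases with $a$ and $\bar{D}(a,b)$ decreases with $b$, inequalities (\ref{eq:splus}) and (\ref{eq:sminus}) yield
$$ D(a,b) \leq \frac{s^+(b)}{1-a} = O(\eta), \qquad \bar{D}(a,b) \leq \frac{s^-(a)}{b} = O(\eta). $$

It remains to prove (\ref{eq:linear}). Fix $\kappa \in (0,\frac{1}{12}]$ and $t \in [\kappa,1-3\kappa]$. For a function $\psi$ on this interval, let $\Delta\psi$ be $\psi(t)$ minus the value at $t$ of the affine function that agrees with $\psi$ at the two endpoints. Let $\bs$ be the sign vector of $\Delta\bal$, and put $a = 1-2\kappa$ and $\bq = a\one - \kappa\bs$. By (\ref{eq:affine1}) and Lemma~\ref{lemma:replace}, for $b \in [\kappa,1-3\kappa]$,
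$$ \E\,F[\bq,b] = \E\,F[a,b] - \kappa \sum_i \Pr[i \in C]\, s_i\, \alpha_i(b) + O(\eta). $$
The left-hand side is concave in $b$. By (\ref{eq:affine2}), $\E\,F[a,b]$ is within $O(\eta)$ of an affine function of $b$. Applying $\Delta$ to both sides, we obtain
$$ 0 \leq -\kappa\sum_i \Pr[i \in C]\,|\Delta\alpha_i| + O(\eta). $$
Since $\Pr[i \in C] \geq \frac14$ by (\ref{eq:standing}), we get $\|\Delta\bal\| = O(\eta)$. So $\bal$ is within $O(\eta)$ of an affine function on the interval. Evaluating at $\frac14$, $\frac12$ and $\frac34$ identifies that function, up to $O(\eta)$, as the one in (\ref{eq:linear}).
\end{proof}

\begin{lemma}
\label{lemma:rigid}
The hypothesis and conclusions of Lemma~\ref{lemma:bootstrap} hold with $\eta = \theta$ and $k_0 = \ip{\bw}{\bxi}$. In addition,
\begin{enumerate}
\item $\max G - G(\bc) = O(\theta)$;
\item $\|\bal(\frac12)\| = O(\sqrt\theta)$;
\item $\sum_i \left(|\alpha_i(\frac12)| - \rho w_i\right)_+ = O(\theta/\rho)$, uniformly for $0 < \rho \leq \frac14$.
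\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\rho\leq\frac14$, let $z_i = \rho$ if $\alpha_i(\frac12+\rho)>0$, let $z_i = -\rho$ if $\alpha_i(\frac12-\rho)<0$, and let $z_i=0$ otherwise. On the segment from $\bc$ to $\bc+\bz$, the gradient of $G$ lies between $\bal(\frac12+\rho)$ and $\bal(\frac12-\rho)$. Hence
$$ \max G - G(\bc) \geq \rho \sum_i \Big( \big(\alpha_i(\tfrac12+\rho)\big)_+ + \big(-\alpha_i(\tfrac12-\rho)\big)_+ \Big). $$
Whenever (\ref{eq:linear}) holds, this implies
\begin{equation}
\label{eq:step}
\sum_i \left(|\alpha_i(\tfrac12)| - \rho w_i\right)_+ \leq \frac{\max G - G(\bc)}{\rho} + O(\eta).
\end{equation}

By (\ref{eq:standing}) and (\ref{eq:k}), we have $k = O(\sqrt\theta)$ in the interior. So Lemma~\ref{lemma:bootstrap} applies with $k_0=0$ and $\eta=\sqrt\theta$. The first inequality in (\ref{eq:ode}), at $t=\frac12$, gives
$$ \max G - G(\bc) \leq \theta - \phi(\tfrac12) \leq \theta + \tfrac14 k(\tfrac12) \leq O(\theta) + \tfrac12\sqrt\theta\,\|\bal(\tfrac12)\|. $$
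Substituting this into (\ref{eq:step}) with $\rho=\sqrt\theta$, we get $\|\bal(\frac12)\| \leq \frac12\|\bal(\frac12)\| + O(\sqrt\theta)$. This proves part 2.

Consequently $\|\bal(t) - (\frac12-t)\bw\| = O(\sqrt\theta)$ in the interior. By (\ref{eq:standing}) and (\ref{eq:k}) again,
$$ k(t) = (\tfrac12-t)\ip{\bw}{\bxi} + O(\theta). $$
So Lemma~\ref{lemma:bootstrap} applies a second time, with $\eta=\theta$. Part 1 follows from $\gamma(\frac12) = \Pi_0+O(\theta)$, and part 3 from (\ref{eq:step}).
\end{proof}

In particular, in the interior,
\begin{equation}
\label{eq:gamma}
\gamma'(t) = \gamma'(\tfrac12) - (t-\tfrac12)W + O(\theta), \qquad \gamma'(\tfrac12) = O(\sqrt\theta).
\end{equation}
We next carry this information away from the diagonal.

\begin{lemma}
\label{lemma:slopes}
Let $\bp = \bc+\bz$ be a point in the interior.
\begin{enumerate}
\item If $\bp$ is a function of a hint, then $\E\ip{\nabla G(\bp)}{\bsi} \geq \E\ip{\bw\circ\bz}{\bsi} - O(\theta)$.
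\item If $\bp$ is fixed, then $\ip{\nabla G(\bp)}{\one} = -\ip{\bw}{\bz} + O(\sqrt\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose constants $a<a'<1$ above all possible coordinates of $\bp$. By (\ref{eq:concave}) and the monotonicity of the gradient,
$$ \ip{\nabla F(\bp)}{\one_C} \geq \frac{F[a',\bp] - F[a,\bp]}{a'-a}. $$
By (\ref{eq:affine2}), Lemma~\ref{lemma:replace} and $k(a) = O(\theta)$,
$$ \E\,F[a,\bp] = \gamma(a) - \tfrac{a}{2}\gamma'(a) + \E\ip{\bal(a)}{\bp\circ\one_{\bar{C}}} + O(\theta), $$
and likewise for $a'$. By (\ref{eq:linear}) and (\ref{eq:gamma}), this expression is within $O(\theta)$ of an affine function of $a$ with slope
$$ \tfrac12\gamma'(\tfrac12) + \tfrac14 W - \E\ip{\bw}{\bp\circ\one_{\bar{C}}} = \tfrac12\gamma'(\tfrac12) - \E\ip{\bw\circ\bz}{\one_{\bar{C}}} + \tfrac14\ip{\bw}{\bxi}. $$
The last term is $O(\theta)$. Replacing $F$ by $G$, we obtain
\begin{equation}
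\label{eq:slope1}
\E\ip{\nabla G(\bp)}{\one_C} \geq \tfrac12\gamma'(\tfrac12) - \E\ip{\bw\circ\bz}{\one_{\bar{C}}} - O(\theta).
\end{equation}
Similarly, for constants $0<b'<b$ below all coordinates of $\bp$, we have $\ip{\nabla F(\bp)}{\one_{\bar{C}}} \leq (F[\bp,b]-F[\bp,b'])/(b-b')$. By (\ref{eq:affine1}),
$$ \E\,F[\bp,b] = \gamma(b) - \tfrac{b}{2}\gamma'(b) + \E\ip{\bal(b)}{\bp\circ\one_C} + O(\theta). $$
The same computation gives
\begin{equation}
\label{eq:slope2}
\E\ip{\nabla G(\bp)}{\one_{\bar{C}}} \leq \tfrac12\gamma'(\tfrac12) - \E\ip{\bw\circ\bz}{\one_C} + O(\theta).
\end{equation}
Part 1 is the difference of (\ref{eq:slope1}) and (\ref{eq:slope2}). If $\bp$ is fixed, then by (\ref{eq:standing}) we can replace $\one_C$ and $\one_{\bar{C}}$ by $\frac12\one$ at a cost of $O(\sqrt\theta)$. Together with $\gamma'(\frac12) = O(\sqrt\theta)$, the two inequalities then give the two sides of part 2.
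\end{proof}

\subsection{How much a hint can predict}

Let $\br = \E[\bsi \mid T]$, where $T$ is a hint at any admissible level. If $C$ were uniformly random, we would have $|r_i| = \theta$. In general the coordinates of $C$ are dependent, and $r_i$ can be much larger. Double greedy bounds its weighted average by $O(\sqrt\theta)$. That would be just too weak for the sharp constant, and we use Lemma~\ref{lemma:slopes} to gain a logarithmic factor.

\begin{lemma}
\label{lemma:predict}
At every level, $\ \sum_i w_i|\xi_i| \leq \E\sum_i w_i|r_i| = O\big(\sqrt{\theta/\ln(1/\theta)}\big)$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Apply Lemma~\ref{lemma:greedy} with $B=X$, $A=\frac12$ and $\bx = \E[\one_C \mid T]$. The coefficient of the $i$-th term is then $r_i^2/8$. Also $u_i \in [\frac14,\frac34]$, so for $t \leq \frac13$ we have $\bp_t \leq \frac14\one$ and $\bq_t \geq \frac34\one$. For these $t$, $\partial_i G(\bp_t) - \partial_i G(\bq_t) \geq w_i/2$, and for the other $t$ this difference is nonnegative. Since $P(0) = 2\Pi_0$ and $P(1) \leq 2\max G + \theta^2$, assumption (\ref{eq:standing}) gives
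\begin{equation}
\label{eq:quadratic}
\E\sum_i w_i r_i^2 = O(\theta).
\end{equation}

Fix $\kappa \in (0,1]$, and let $h_i$ be $r_i/\kappa$ truncated to $[-1,1]$. Apply part 1 of Lemma~\ref{lemma:slopes} with $\bz = t\bh$, and average over $t \in [0,\frac14]$. Since $\bh$ is a function of $T$, we can replace $\bsi$ by $\br$:
\begin{equation}
\label{eq:average}
\frac18\, \E\sum_i w_i h_i r_i \leq 4\int_0^{1/4} \E\ip{\nabla G(\bc+t\bh)}{\br}\,dt + O(\theta).
\end{equation}
Write $\br = \kappa\bh + (\br-\kappa\bh)$. The first part contributes $4\kappa\,\E[G(\bc+\frac14\bh) - G(\bc)] \leq O(\theta)$ to the right-hand side, by part 1 of Lemma~\ref{lemma:rigid}.

For the second part, note that $|r_i - \kappa h_i| = (|r_i|-\kappa)_+ \leq 1$, and that $\partial_i G(\bc+t\bh)$ lies between $\alpha_i(\frac34)$ and $\alpha_i(\frac14)$. By (\ref{eq:linear}) and part 3 of Lemma~\ref{lemma:rigid} with $\rho=\frac14$, we have
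$$ |\partial_i G(\bc+t\bh)| \leq \tfrac12 w_i + e_i $$
for fixed numbers $e_i \geq 0$ with $\sum_i e_i = O(\theta)$. Therefore (\ref{eq:average}) implies
$$ \frac1\kappa\, \E\sum_{i:\,|r_i| \leq \kappa} w_i r_i^2 \leq 4\,\E\sum_i w_i(|r_i|-\kappa)_+ + O(\theta). $$
Integrate this over $\kappa \in [\theta^{1/4},1]$ and use (\ref{eq:quadratic}):
$$ \frac14\ln\frac1\theta \cdot \E\sum_{i:\,|r_i| \leq \theta^{1/4}} w_i r_i^2 \leq 2\,\E\sum_i w_i r_i^2 + O(\theta) = O(\theta). $$
By the Cauchy--Schwarz inequality and $W=O(1)$, the elements with $|r_i| \leq \theta^{1/4}$ contribute $O(\sqrt{\theta/\ln(1/\theta)})$ to $\E\sum_i w_i|r_i|$. By (\ref{eq:quadratic}), the remaining elements contribute $O(\theta^{3/4})$.
\end{proof}

\subsection{The gradient at a hint}

Fix $\delta \in (0,1)$ and a large constant $M \geq 1$, and put $\rho = M\sqrt\theta$. To stay in the interior, we represent a set $T$ by the point
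$$ \by(T) = (1-\delta)\one_T + \delta\bc. $$
From now on, constants in $O(\cdot)$ may depend on $\delta$ but not on $M$. We take $\theta$ to be sufficiently small in terms of both.

\begin{lemma}
\label{lemma:fluct}
If $|m-\frac12| \leq \rho$ and $\by = \by(R(m))$, then $\E\,\big\|\nabla G(\by) - \E[\nabla G(\by)]\big\| = O(\sqrt{M\theta})$.
\end{lemma}

\begin{proof}
Let $t = (1-\delta)(\frac12-m)$, so that $\E[\by] = (\frac12-t)\one$ and $|t| \leq \rho$. The coordinates of $\by$ are independent, so by multilinearity $\E[\nabla G(\by)] = \bal(\frac12-t)$. Let $\bs$ be the sign vector of $\nabla G(\by) - \bal(\frac12-t)$, and let $\kappa = \sqrt{M\theta}$. We estimate the value of the point $\by+\kappa\bs+t\one$.

By the monotonicity of the gradient,
$$ G(\by+\kappa\bs) - G(\by) \geq \kappa\ip{\nabla G(\by)}{\bs} - \kappa\ip{\nabla G(\by-\kappa\one) - \nabla G(\by+\kappa\one)}{\one}. $$
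The last inner product has expectation $\gamma'(\frac12-t-\kappa) - \gamma'(\frac12-t+\kappa) = O(\kappa)$, by (\ref{eq:gamma}).

Next, integrate part 2 of Lemma~\ref{lemma:slopes} in the direction $\one$, starting once from $\by+\kappa\bs$ and once from $\by$. For every outcome of $\by$, this gives
$$ G(\by+\kappa\bs+t\one) - G(\by+t\one) = G(\by+\kappa\bs) - G(\by) - \kappa t\ip{\bw}{\bs} + O(M\theta). $$
We have $\E[G(\by+t\one)] = G(\bc)$. By Lemma~\ref{lemma:rigid}, we also have $\|\bal(\frac12-t) - t\bw\| = O(\sqrt\theta)$. Taking expectations, we obtain
$$ \max G - G(\bc) \geq \kappa\, \E\,\big\|\nabla G(\by) - \bal(\tfrac12-t)\big\| - O(M\theta). $$
The left-hand side is $O(\theta)$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lemma:correlation}
Let $m$ be uniformly distributed in $[\frac12-\frac\rho2,\frac12+\frac\rho2]$, and let $T$ be a hint at level $m$. Then
$$ \E\ip{\nabla F(\by(T))}{\bsi} \leq O(\theta/\sqrt{M}). $$
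\end{lemma}

\begin{proof}
These levels are admissible for small $\theta$, so by Lemma~\ref{lemma:replace} we may replace $F$ by $G$. Let
$$ \psi_i(v) = \mathrm{sign}(v)\,(|v|-\rho w_i)_+. $$
We split $\partial_i G(\by(T))$ into its excess $\psi_i(\partial_i G(\by(T)))$ and a remainder of absolute value at most $\rho w_i$. At each level, the remainders are functions of $T$. So they contribute at most $\rho\,\E\sum_i w_i|r_i| = o(\theta)$, by Lemma~\ref{lemma:predict}.

To handle the excess, define
$$ \Psi_i(q) = \E\big[\psi_i\big(\partial_i G(\by(R(q)))\big)\big]. $$
The excess is a nonincreasing function of the set $T$. By the monotone coupling of product distributions, $\Psi_i$ is nonincreasing. For the same reason, the expected excess given $m$ and $C$ lies between $\Psi_i(m+\frac\theta2)$ and $\Psi_i(m-\frac\theta2)$. So does $\Psi_i(m)$. At level $m$, the excess terms therefore contribute at most
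\begin{equation}
\label{eq:excess}
\sum_i \xi_i \Psi_i(m) + \sum_i \left(\Psi_i(m-\tfrac\theta2) - \Psi_i(m+\tfrac\theta2)\right).
\end{equation}

For $|q-\frac12| \leq \frac34\rho$, let $v_i(q) = \E[\partial_i G(\by(R(q)))] = \alpha_i(\frac12 + (1-\delta)(q-\frac12))$. By (\ref{eq:linear}) and part 3 of Lemma~\ref{lemma:rigid},
\begin{equation}
\label{eq:mean-excess}
\sum_i \big(|v_i(q)| - \rho w_i\big)_+ \leq \sum_i \left(|\alpha_i(\tfrac12)| - \tfrac14\rho w_i\right)_+ + O(\theta) = O(\theta/\rho).
\end{equation}

For the first sum in (\ref{eq:excess}), we use $|\Psi_i(m)| \leq |v_i(m)| + \rho w_i \leq 2\rho w_i + (|v_i(m)| - \rho w_i)_+$. By Lemma~\ref{lemma:predict}, (\ref{eq:standing}) and (\ref{eq:mean-excess}), this sum is at most
$$ 2\rho\sum_i w_i|\xi_i| + 2\sqrt\theta\cdot O(\theta/\rho) = o(\theta) + O(\theta/M). $$

For the second sum, note that $\psi_i$ is $1$-Lipschitz. So Lemma~\ref{lemma:fluct} and (\ref{eq:mean-excess}) give $\sum_i|\Psi_i(q)| = O(\sqrt{M\theta})$ for $|q-\frac12| \leq \frac34\rho$. When we integrate the second sum over $m$, everything cancels except for two intervals of length $\theta$ around the ends of the range. Its average is thus at most
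$$ \frac{2\theta}{\rho}\cdot O(\sqrt{M\theta}) = O(\theta/\sqrt{M}). $$
For small $\theta$, the $o(\theta)$ terms are also below this bound.
\end{proof}

We can now carry out the comparison described in the roadmap.

\begin{proof}[Proof of Lemma~\ref{lemma:core}]
Let $\theta' = (1-\delta)\theta$. For a level $m$, put
$$ u = (1-\delta)(m-\tfrac12), \qquad a = \tfrac12+u+\tfrac{\theta'}{2}, \qquad b = \tfrac12+u-\tfrac{\theta'}{2}. $$
Given $(f,C)$, the point $\by(T)$ has independent coordinates and mean $[a,b]$. By multilinearity,
$$ J(u) := \E\,F[a,b] = \E\,F(\by(T)), \qquad \ell(u) := \E\ip{\nabla F[a,b]}{\bsi} = \E\ip{\nabla F(\by(T))}{\bsi}. $$
Concavity along nonnegative directions gives
\begin{align*}
(1-b)f(C) + b f(X) &\leq F[1,b] \leq F[a,b] + (1-a)\ip{\nabla F[a,b]}{\one_C}, \\
a f(C) + (1-a) f(\emptyset) &\leq F[a,0] \leq F[a,b] - b\,\ip{\nabla F[a,b]}{\one_{\bar{C}}}.
\end{align*}
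Add these inequalities and take expectations. Since $J'(u) = \E\ip{\nabla F[a,b]}{\one}$, the result is
\begin{equation}
\label{eq:final}
2\Pi_{\theta'} + u(V_1-V_0) \leq 2J(u) - uJ'(u) + \tfrac{1-\theta'}{2}\,\ell(u).
\end{equation}
We have $\gamma'(a) \leq J'(u) \leq \gamma'(b)$. So (\ref{eq:gamma}) gives $J'(u) = \gamma'(\frac12) - uW + O(\theta)$, and hence
$$ 2J(u) - uJ'(u) = 2J(0) + u\gamma'(\tfrac12) + O(|u|\theta). $$
Also $J(0) \leq \max G + \theta^2$, by Lemma~\ref{lemma:replace} at level $\frac12$.

Average (\ref{eq:final}) over the levels in Lemma~\ref{lemma:correlation}. The terms linear in $u$ vanish, and we are left with
$$ \max G \geq \Pi_{\theta'} - O(\theta/\sqrt{M}) \geq \Pi_\theta - \tfrac12\delta\theta - O(\theta/\sqrt{M}). $$
The implied constant depends only on $\delta$. Choosing $M$ large, and then $\theta$ small, proves the lemma.
\end{proof}

This completes the proofs of Theorems~\ref{thm:blind} and~\ref{thm:main}.

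\section{Concluding remarks}
\label{sec:remarks}

Our upper and lower bounds on the exponent match only as $\epsilon \to 0$. We do not know whether Theorem~\ref{thm:lower} gives the exact exponent for any fixed $\beta \in (\frac12,1)$. We also do not know whether the constant $2$ can be achieved for running time, where Theorem~\ref{thm:time} gives $8$.

The reduction to blind pairs in Section~\ref{sec:algorithms} uses little about the problem, but the rigidity argument is specific to the unconstrained case. We make no claim about the exponents for other symmetry gaps, such as the one for matroid bases in \cite{Vondrak13}.

\end{document}
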